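# Minimax Experimental Design Under Budget Constraints When Costs Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

On a pay-per-click platform, the cost of an impression is learned only after it is delivered. An A/B test of two allocations must therefore estimate when each buyer would have run out of budget under each of them. We determine the minimax error of this problem in the following model. There are $m$ items, and two fixed allocations each assign at most $d$ items to any buyer. Items assigned to an exhausted buyer are dropped, not reallocated. The unknown costs and utilities satisfy $0\le u\le c\le 1$.

For all $2\le d\le m$, the minimax mean squared error for the total treatment effect, over the worst allocations and budgets, is $\Theta(m\log^2 d)$. The upper bound is attained by an online design that splits each budget at its own random ratio, never overspends, and has an exactly unbiased estimator. The lower bound covers all adaptive designs and all estimators. In contrast, the usual budget split and all designs with fixed independent assignment probabilities have worst-case error $\Omega(m^2/(d\log^2 m))$ with any estimator, whenever $C\log m\le d\le m/(C\log^2 m)$ for a large constant $C$.

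## 1 Introduction

Online platforms decide between allocation algorithms by A/B testing. When buyers have budgets, the two variants draw on the same money, and a test may say little about either variant deployed alone.

Guo et al. [8] formulated this as a design problem for two allocation matrices. They assign items independently according to an experiment matrix and throttle the assignments that would overspend. Their model assumes that all costs are known before allocation and that both allocations respect the budgets. The treatment effect is then a linear function of the unknowns.

These assumptions fail when advertisers pay per click, or when inventory is consumed only by a purchase. The platform cannot tell in advance whether an allocation fits a budget, so it serves each buyer until the money runs out. The treatment effect then depends on counterfactual exhaustion times, which are nonlinear functions of costs that the experiment only partly sees.

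The standard remedy is the budget split [13]. Each variant receives half of the traffic and half of every budget, and the results are doubled. Consider a buyer with budget 2 who pays 1 per click. Variant A assigns her four items, two of which would be clicked. Variant B assigns her four other items, all of which would be clicked. Both variants earn 2. If the traffic is split by fair coins, the doubled revenues have expectations $3/2$ and $15/8$. The test reports a gain of $3/8$ per buyer, however many such buyers there are.

We show that no better estimator can remove more than a logarithmic factor of this kind of error, but a different design removes the bias entirely. Our results concern two fixed allocations with at most $d$ items per buyer, no reallocation of throttled items, and outcomes with $0\le u\le c\le1$. The contributions are as follows.

- **An unbiased design.** We give an online design that never overspends and takes constant time per item. Its estimator is exactly unbiased and has variance $O(m\log^2 d)$, for all budgets (Theorem 4.3).
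- **A separation.** The budget split and the experiment matrices of [8] have worst-case mean squared error $\Omega(m^2/(d\log^2m))$ with any estimator, when $C\log m\le d\le m/(C\log^2m)$. This holds already for pay-per-click revenue (Theorem 5.2). For $d=m^{\varepsilon}$ with $0<\varepsilon<1$, our design improves the error from about $m^{2-\varepsilon}$ to about $m$.
- **A matching lower bound.** For some allocations and budgets, every design and estimator has error $\Omega(m\log^2d)$, even if the design adapts to past outcomes (Theorem 5.3). Without budgets the rate is $\Theta(m)$, so budgets raise the rate by a factor of order exactly $\log^2 d$.

## 2 Related Work

**Budget interference.** Basse et al. [3] showed that budgets bias auction experiments. Liu, Mao and Kang [13] prove that the budget split is unbiased under a stable-system assumption: a proportionally shrunken market must produce proportionally shrunken outcomes in expectation. The example above violates this assumption. Yu [19] derives confidence intervals for the budget split in a Markov model. Their width includes the discrepancy between the split market and the full market. Hermle and Martini [9] split budgets unequally to measure the return on extra budget. Liao and Kroer [12] study A/B tests of pacing equilibria as the number of items grows. These works allow auctions or pacing, which our model does not. Our guarantees are finite-sample and assume neither scale invariance nor stationarity.

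**Designs for allocations.** Guo et al. [8] bound the average bias under random throttling by the inverse cube root of the smallest number of items per buyer. Wang [18] gives an unbiased design for comparing two matchings, with an extension to known capacities. Both papers estimate linear contrasts, as do the recent minimax results [1, 17]. Conflicts between the exposures of different units are central to the design of Kandiros et al. [10]. We know of no earlier minimax result for comparing allocations when budget consumption is unknown.

**Techniques.** Removing bias by randomizing a level of accuracy is an idea from simulation [4, 14]. Varying the assignment probabilities is familiar from saturation and rollout designs [2, 6]. Our derivative identity is a form of Russo's formula [15]. The two-prior argument for Theorem 5.2 follows the approach used for estimating absolute values [5, 11]. Theorem 5.3 uses the inequalities of Stam [16] and van Trees [7].

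## 3 Model

Items $1,\dots,m$ arrive in order. There are $n$ buyers, with known budgets $b_j>0$. Each item–buyer pair has a cost and a utility, fixed in advance, with

$$0\le u_{ij}\le c_{ij}\le1. \tag{1}$$

After rescaling, (1) says that utility is at most a constant multiple of cost. It covers revenue. It also covers clicks or bounded conversion values when clicks have a minimum price.

An item can be delivered only on arrival, and to at most one buyer. That buyer's earlier deliveries must have total cost less than $b_j$. Delivery reveals $(c_{ij},u_{ij})$, and nothing else reveals them. The delivery that crosses a budget is billed and credited pro rata, so no buyer pays more than $b_j$.

Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, and logarithms are natural.

### 3.1 Allocation Matrix and Objective

The two allocations are matrices $\mathbf W^0,\mathbf W^1\in\{0,1\}^{m\times n}$ with at most one 1 in each row. They need not respect the budgets. Deploying $\mathbf W^k$ means following it and dropping the items of exhausted buyers, as in the sequential throttling of [8].

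Let $d_j=\max_k\sum_iw^k_{ij}$, and let $d\ge2$ be an upper bound on all $d_j$. We discard buyers with $d_j=0$. Then $n\le\sum_jd_j\le2m$.

An *account* is a pair $v=(j,k)$, and its items are $I_v=\{i:w^k_{ij}=1\}$. When $v$ is fixed, we write $c_i=c_{ij}$ and $r_i=u_{ij}/c_{ij}\in[0,1]$, with $0/0=0$.

Given a nonnegative vector $a=(a_i)_{i\in I_v}$, lay intervals of lengths $a_i$ end to end from 0, in arrival order. Let $A_i$ be the right endpoint of interval $i$. Let $r_a(s)$ equal $r_i$ on interval $i$ and 0 after the last interval. The utility of buyer $j$ when $\mathbf W^k$ is deployed is

$$F_v=\int_0^{b_j}r_c(s)\,ds .$$

For revenue, $u=c$ and $F_v=\min(b_j,\sum_{i\in I_v}c_i)$. The total treatment effect is

$$\tau=\sum_j\big(F_{(j,1)}-F_{(j,0)}\big).$$

If both allocations respect the budgets, this is the estimand of [8].

A *design* is any randomized rule for deliveries. It may use $\mathbf W^0,\mathbf W^1,\mathbf b$ and all outcomes seen so far. We study

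$$\mathrm{Risk}(m,d)=\sup_{\mathbf W^0,\mathbf W^1,\mathbf b}\ \inf_{\text{design},\,\hat\tau}\ \sup_{\mathbf C,\mathbf U}\ \mathbb E(\hat\tau-\tau)^2 ,$$

where the last supremum is over outcomes satisfying (1).

### 3.2 Experimental Design

The *twin* of $v=(j,k)$ is $\bar v=(j,1-k)$. The *rival* of $v$ for an item $i\in I_v$ is the account of the other allocation that contains $i$, if there is one. Twins compete for a budget, and rivals compete for an item. One random weight per account settles both competitions.

**Definition 3.1 (Randomized budget split).**

1. Each account draws $t_v$ uniformly from $(0,1)$, independently, and sets $\theta_v=1/t_v$.
2. The share of $v=(j,k)$ is $\lambda_v=\theta_v/(\theta_v+\theta_{\bar v})$. Its limit is
$$B_v=\begin{cases}b_j&\text{if }\lambda_v>1/2\text{ and }\lambda_{\bar v}b_j\le1,\\ \lambda_vb_j-1&\text{otherwise.}\end{cases}$$
3. For $i\in I_v$ with rival $v'$, put $\kappa_{iv}=\theta_{\bar v}+\theta_{v'}$, omitting the second term if there is no rival. Item $i$ is *offered* to $v$ with probability
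$$x_{iv}=\frac{\theta_v}{\theta_v+\kappa_{iv}}=\frac1{1+t_v\kappa_{iv}}.$$
Each item is offered to at most one account. Given the weights, different items are offered independently.
4. An offered item is delivered if the account's earlier deliveries have total cost less than $B_v$.

The design uses no information about future items.

**Proposition 3.2.** *The design is well defined and never delivers to an exhausted buyer.*

*Proof.* For rivals $v,v'$ we have $x_{iv}\le\theta_v/(\theta_v+\theta_{v'})$, and symmetrically for $v'$. Hence $x_{iv}+x_{iv'}\le1$.

If both accounts of buyer $j$ are in the second case of step 2, each always has spending below $\lambda_vb_j$. Their total therefore stays below $b_j$. If $v$ is in the first case, then $B_{\bar v}\le0$. The twin receives nothing, and $v$ stops when the budget is exhausted. ∎

### 3.3 Estimator

An account with $t_v$ near 0 is offered almost all its items, so a plug-in estimate of $F_v$ has little bias. Let $G(t)$ be the expectation of such an estimate at $t_v=t$. We want $G(0)$, and

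$$G(0)=\int_0^1\big(G(t)-(1-t)G'(t)\big)\,dt. \tag{2}$$

Since $t_v$ is uniform, it suffices to estimate $G$ and $G'$ at the value that was drawn. We estimate $G'$ by deleting one item at a time, which needs only two spare units of real budget. To control the variance, we smooth the budget cutoff at the scale of the sampling noise.

Fix $v=(j,k)$ and drop $v$ from the subscripts of $t,\kappa,x$. Put

$$\vartheta=\theta_{\bar v},\qquad b=\min(b_j,d_j),\qquad K=4d_j\vartheta+\sum_{i\in I_v}\kappa_i,$$

$$\beta(t)=b-2(1+t\vartheta),\qquad\sigma(t)=\sqrt{1+tK}.$$

Note that $K\ge4$ and $F_v=\int_0^br_c$.

Let $\psi(z)$ equal 1 for $z\le-1$, equal $3z^2+2z^3$ on $[-1,0]$, and equal 0 for $z\ge0$. This function is nonincreasing and $C^1$. Its derivative is bounded in absolute value by $3/2$ and has total variation 3. Define

$$\phi_t(s)=\psi\Big(\frac{s-\beta(t)}{\sigma(t)}\Big),\qquad \Phi_t(a)=\int_0^\infty r_a\phi_t=\sum_ir_i\int_{A_i-a_i}^{A_i}\phi_t(s)\,ds .$$

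The function $\Phi$ is $C^1$ in $(t,a)$. Its derivative in $a_i$ is

$$\partial_i\Phi_t(a)=r_i\phi_t(A_i)+\sum_{l>i}r_l\big(\phi_t(A_l)-\phi_t(A_l-a_l)\big). \tag{3}$$

Let $O\subseteq I_v$ be the set of items offered to $v$. From now on, $a_i=c_i\mathbf 1\{i\in O\}/x_i$, and $a^{-i}$ is $a$ with coordinate $i$ set to zero. With $\partial_t$ taken at fixed $a$, define

$$D=\partial_t\Phi_t(a)+\sum_{i\in O}\kappa_ix_i\Big[\Phi_t(a^{-i})-\Phi_t(a)+a_i\partial_i\Phi_t(a)\Big],$$

$$R=\frac{K\,\mathbf 1\{t<1/K,\ O=I_v\}}{\prod_{i\in I_v}x_i}\,\big(F_v-\Phi_0(c)\big),$$

$$\tilde F_v=\Phi_t(a)-(1-t)D+R .$$

The term $R$ accounts for the last few units of budget, which the cutoff omits.

Finally, we discard an account in the rare event that a competitor draws an extreme weight, and we reweight accordingly. Let $\mathcal N_v$ consist of the twin and all rivals of $v$. With $\delta=(2d)^{-4}$, put

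$$H_v=\prod_{v'\in\mathcal N_v}\frac{\mathbf 1\{t_{v'}>\delta\}}{1-\delta},\qquad \hat\tau=\sum_j\Big(H_{(j,1)}\tilde F_{(j,1)}-H_{(j,0)}\tilde F_{(j,0)}\Big). \tag{4}$$

These formulas mention items that were offered but not delivered. The next proposition, proved in Appendix A.1, shows that their outcomes are never needed.

**Proposition 3.3.** *The estimator $\hat\tau$ can be computed from the allocations, budgets, weights and offers, together with the outcomes of delivered items.*

## 4 Analysis of Bias and Variance

Fix an allocation $k$, and let $\mathcal T$ denote the weights of all accounts of the other allocation. For an account $v=(j,k)$, the quantities $\vartheta,\kappa_i,K,H_v$ are functions of $\mathcal T$.

### 4.1 Bias

**Proposition 4.1.** $\mathbb E[\tilde F_v\mid\mathcal T]=F_v$.

*Proof.* Condition on $\mathcal T$ and put

$$G(t)=\mathbb E[\Phi_t(a)\mid t]=\sum_{O\subseteq I_v}\ \prod_{i\in O}x_i\prod_{i\notin O}(1-x_i)\ \Phi_t(a).$$

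This is a $C^1$ function on $[0,1]$, with $G(0)=\Phi_0(c)$. It depends on $t$ in three ways.

- The probabilities satisfy $x_i'=-\kappa_ix_i^2$. The derivative of the sum in the probability $x_i$ is $x_i^{-1}\mathbb E[\mathbf 1\{i\in O\}(\Phi_t(a)-\Phi_t(a^{-i}))\mid t]$.
- For $i\in O$, the weighted cost satisfies $a_i'=c_i\kappa_i=\kappa_ix_ia_i$.
- The cutoff contributes $\partial_t\Phi_t(a)$.

Adding the three contributions gives

$$G'(t)=\mathbb E[D\mid t]. \tag{5}$$

By (2), the expectation of $\Phi_t(a)-(1-t)D$ is $\Phi_0(c)$. Since $\Pr(O=I_v\mid t)=\prod_ix_i$, the expectation of $R$ is $F_v-\Phi_0(c)$. ∎

### 4.2 Variance

The following bound for one account is proved in Appendix A.2.

**Proposition 4.2.** $\mathbb E[(\tilde F_v-F_v)^2\mid\mathcal T]\lesssim K\log(1+K)$.

**Theorem 4.3.** *Let the budgets be arbitrary, let each allocation assign at most $d$ items to any buyer, and let the outcomes satisfy (1). Under the randomized budget split, the estimator (4) satisfies*

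$$\mathbb E\hat\tau=\tau,\qquad\operatorname{Var}(\hat\tau)\lesssim m\log^2d .$$

*Proof.* We have $|\mathcal N_v|\le2d$, so $\mathbb EH_v=1$ and $0\le H_v\le2$. The error for allocation $k$ is

$$\sum_vH_v(\tilde F_v-F_v)+\sum_v(H_v-1)F_v, \tag{6}$$

where $v$ ranges over the accounts of that allocation. It suffices to show that both sums have mean zero and second moment $O(m\log^2d)$.

Given $\mathcal T$, each $\tilde F_v$ is a function of $t_v$ and the offers to $v$. Accounts of the same allocation have disjoint item sets. The terms of the first sum are therefore conditionally independent, and they are centered by Proposition 4.1.

The quantity $K$ is a sum of at most $6d_j$ weights of accounts in $\mathcal N_v$. Hence $K\le6d/\delta$ when $H_v>0$, and

$$\mathbb E\big[K\mathbf 1\{H_v>0\}\big]\le6d_j\int_\delta^1\frac{dt}t=6d_j\log(1/\delta).$$

By Proposition 4.2, the first sum has second moment $\lesssim\sum_jd_j\log^2d\lesssim m\log^2d$.

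The second sum is centered and depends only on $\mathcal T$. Resampling one weight changes it with probability at most $2\delta$. That weight belongs to at most $2d$ sets $\mathcal N_v$, and $F_v\le d$, so the change is at most $4d^2$. By the Efron–Stein inequality, the variance is at most $16n\delta d^4=n\le2m$. ∎

The theorem holds for every outcome table. It therefore also holds conditionally on random outcomes, with any dependence among them, provided they are independent of the design's coins.

## 5 Optimality

### 5.1 Fixed Designs

**Definition 5.1.** A design is *fixed* if it draws offers in one of two ways:

- independently across items, from a deterministic experiment matrix that may depend on $\mathbf W^0,\mathbf W^1,\mathbf b$; or
- from $\mathbf W^1$ on a uniformly random set of items of a given size, and from $\mathbf W^0$ on the rest.

It may then throttle the offers by any rule.

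This class contains the budget split and the experiment matrices of [8] with throttling.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. If $C\log m\le d\le m/(C\log^2m)$, there are allocations with at most $d$ items per buyer, and budgets, such that every fixed design and every estimator satisfy*

$$\sup_{\mathbf C,\mathbf U}\mathbb E(\hat\tau-\tau)^2\gtrsim\frac{m^2}{d\log^2m}.$$

*This remains true if the outcomes are restricted to $u_{ij}=c_{ij}\in\{0,1\}$.*

The proof is in Appendix A.3.

### 5.2 General Designs

**Theorem 5.3.** *For all $2\le d\le m$, we have $\mathrm{Risk}(m,d)\gtrsim m\log^2d$. Together with Theorem 4.3, this gives*

$$\mathrm{Risk}(m,d)=\Theta(m\log^2d).$$

The proof is in Appendix A.4 and has two main parts. First, when many buyers contest the same items, no design can learn the spending of both sides precisely. Second, we let each buyer's leftover budget be a random number with about $\log d$ digits, and we perturb all the digits at once. The perturbation is no easier to detect than a shift of comparable size, but its effect on expected utility is larger by a factor of order $\log d$.

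Neither of the two main restrictions of the model can simply be removed.

**Example 5.4.** Take two buyers with budget 1. Let $\mathbf W^1$ assign every item to the first and $\mathbf W^0$ assign every item to the second. Let $c_{11},c_{12}$ be independent fair bits, and give the first item zero utility.

If later items have cost 0 and utility 1, in violation of (1), then $\tau=(m-1)(c_{12}-c_{11})$. Only one of the two bits can be observed, so the error is at least $(m-1)^2/4$.

The same bound holds under (1) if throttled items are reallocated. Give the later items zero cost and utility for both buyers, and pass them on exhaustion to a third buyer with budget $m$ and $u=c=1$.

## 6 Conclusions

For two fixed allocations with throttling and outcomes satisfying (1), unknown costs permit an exactly unbiased test with variance $O(m\log^2d)$. This rate is optimal in the worst case. Fixed designs can be polynomially worse, whatever estimator they use.

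Several questions remain. The lower bound in Theorem 5.3 uses utilities that differ from costs. For revenue alone, we place the minimax rate only between $m$ and $m\log^2d$. Our design leaves some items unassigned, and we have not studied the resulting loss of revenue, optimized constants, or run empirical tests. By Example 5.4, an extension to algorithms that reallocate items would need an additional assumption.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 3.3

Items outside $O$ have intervals of length zero, so their outcomes do not enter $\Phi_t(a)$ or $D$.

Suppose that some offered item is not delivered, and let $l$ be the first such item. Write $\lambda=\lambda_v=1/(1+t\vartheta)$. The offered items before $l$ have total cost at least $B_v\ge\lambda b-1$. Each of them has $a_i\ge c_i/\lambda$, because $\kappa_i\ge\vartheta$. Even after one of them is deleted, their intervals therefore have total length at least

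$$(\lambda b-2)/\lambda=\beta(t).$$

Both $\phi_t$ and $\partial_t\phi_t$ vanish on $[\beta(t),\infty)$. So the items from $l$ onward contribute nothing to $\Phi_t(a)$, $\Phi_t(a^{-i})$, $\partial_t\Phi_t(a)$ or (3). Their own brackets in $D$ are zero.

It remains to consider $R$ when $t<1/K$ and $O=I_v$. Then $t\vartheta<1/(4d_j)$, so $\lambda>1/2$.

- If $b_j\le4d_j$, then $\lambda_{\bar v}b_j\le t\vartheta b_j\le1$, and $B_v=b_j$.
- If $b_j>4d_j$, then $B_v\ge\lambda b_j-1\ge d_j$.

In both cases $B_v\ge b$. The account thus receives every item $i$ with $\sum_{l<i}c_l<b$. These items determine $F_v$ and $\Phi_0(c)$. ∎

### A.2 Proof of Proposition 4.2

Condition on $\mathcal T$ throughout.

**The derivative term.** With $z=(s-\beta)/\sigma$, we have $\partial_t\phi_t(s)=-\psi'(z)(\beta'+z\sigma')/\sigma$. Therefore $|\partial_t\Phi_t|\le|\beta'|+\sigma'$. Moreover $\partial_t\Phi_t=0$ if $\beta\le0$. If $\beta>0$, then $2t\vartheta<d_j$, and

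$$(\beta'\sigma)^2=4\vartheta^2(1+tK)\le4\vartheta^2+2\vartheta d_jK\le K^2 .$$

Since $\sigma'=K/(2\sigma)$, in all cases $|\partial_t\Phi_t|\le2K/\sigma$.

In (3), the first term lies in $[0,1]$ and the sum lies in $[-1,0]$. Hence $|\partial_i\Phi_t|\le1$. Differentiating (3) again bounds $|\partial_i^2\Phi_t|$ by $\sup|\phi_t'|$ plus the total variation of $\phi_t'$, which is less than $5/\sigma$.

The bracket of item $i$ in $D$ is thus at most $3\min(a_i,a_i^2/\sigma)$ in absolute value. As $a_i\le1/x_i$, the whole term of item $i$ is at most $3g_i$ in absolute value, where

$$g_i=\kappa_i\min\Big(1,\frac1{\sigma x_i}\Big).$$

The offers are independent given $t$, so

$$\mathbb E\Big[\Big(\sum_{i\in O}g_i\Big)^2\Bigm|t\Big]\le\Big(\sum_ix_ig_i\Big)^2+\sum_ix_ig_i^2\le\frac{K^2}{\sigma^2}+\sum_i\kappa_i\frac{\kappa_i}{1+t\kappa_i}\le\frac{2K^2}{\sigma^2}.$$

The last step uses $\kappa_i/(1+t\kappa_i)\le K/(1+tK)$. We conclude that

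$$\mathbb E[D^2\mid t]\lesssim\frac{K^2}{1+tK},\qquad\mathbb ED^2\lesssim K\log(1+K). \tag{7}$$

**The plug-in term.** The cutoff $\phi_0$ equals 1 up to $b-3$ and vanishes from $b-2$ on. So $|F_v-\Phi_0(c)|\le3$. By (5) and (7),

$$|G(t)-\Phi_0(c)|\lesssim\int_0^1\frac{K\,ds}{\sqrt{1+sK}}\le2\sqrt K .$$

Changing whether item $i$ is offered changes $\Phi_t(a)$ by at most $1/x_i$. The Efron–Stein inequality gives

$$\operatorname{Var}(\Phi_t(a)\mid t)\le\sum_i\frac{1-x_i}{x_i}=t\sum_i\kappa_i\le K .$$

Hence $\mathbb E(\Phi_t(a)-F_v)^2\lesssim K$.

**The remainder.** For $t<1/K$, we have $\prod_ix_i^{-1}\le e^{tK}\le e$. Thus $\mathbb ER^2\le9K^2\int_0^{1/K}e\,dt=9eK$.

Combining the three bounds proves the proposition. ∎

### A.3 Proof of Theorem 5.2

**The instance.** Let $h$ be the largest even integer not exceeding $d$. Take $p=\lfloor m/h\rfloor$ pairs of buyers, each buyer with budget $h/2$. Each pair has $h$ items, which $\mathbf W^1$ assigns to one member and $\mathbf W^0$ assigns to the other. Remaining items are unassigned.

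Put $\xi=\sqrt{64\log m/h}$. Taking $C$ large ensures that $\xi\le1$, that $m$ is large, and that $p/\log^2m$ is large.

Fix a design as in Definition 5.1. In each pair, choose a buyer whose expected number of offers among the pair's items is at most $h/2$, and call her *weak*. Hoeffding's inequality holds with and without replacement. It shows that a weak buyer is offered more than $3h/4$ of these items with probability at most $e^{-h/8}\le m^{-8}$.

**The priors.** We take $u=c$, and we set all costs to zero except those of a weak buyer on her pair's items. For such a cost vector $c\in\{0,1\}^h$, put $T=\sum_ic_i-h/2$. Her revenue under deployment is

$$F=h/2+(T-|T|)/2.$$

Let $\mathbb E_0$ refer to the uniform law on $\{0,1\}^h$, and put $\chi(z)=\mathbb E_0\cos(zT)=\cos^h(z/2)\ge0$. Since $\cos(\xi/2)\le e^{-\xi^2/8}$, we have $\chi(\xi)\le m^{-8}$. Define two probability laws by

$$Q_\pm(c)=2^{-h}\,\frac{1\pm\cos(\xi T)}{1\pm\chi(\xi)} .$$

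Under hypothesis $\pm$, the weak buyers of $\mathbf W^1$ draw their costs from $Q_\pm$ and those of $\mathbf W^0$ draw from $Q_\mp$, all independently.

**The data are nearly the same.** Average $\cos(\xi T)$ over any $N\ge h/4$ coordinates. The result has absolute value at most $\cos^N(\xi/2)\le m^{-2}$. So the marginals of $Q_+$ and $Q_-$ on the other coordinates are within $3m^{-2}$ in total variation.

The offers are independent of the costs. Even if the costs of all offered items are revealed, the two laws of the data are therefore within $p(3m^{-2}+m^{-8})\le1/2$ in total variation.

**The effects are different.** For every integer $y$, Fejér's identity gives $|y|=\frac1\pi\int_0^\pi\frac{1-\cos zy}{1-\cos z}\,dz$. Hence

$$\Gamma:=\mathbb E_0\big[|T|\cos\xi T\big]=\frac1\pi\int_0^\pi\frac{\chi(\xi)-\frac12\chi(\xi+z)-\frac12\chi(\xi-z)}{1-\cos z}\,dz .$$

We have $\chi''(z)=\frac h4\cos^{h-2}(z/2)\,(h\sin^2(z/2)-1)$, which is nonnegative on $[\xi/2,3\xi/2]$. The integrand is therefore nonpositive for $z\le\xi/2$.

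On $[\xi/2,\pi]$, the term $\chi(\xi)$ contributes $O(m^{-8}/\xi)$, and the other two terms are nonpositive. On the subinterval $[\xi,\xi+h^{-1/2}]$, we have $\chi(\xi-z)\ge7/8$ and $1-\cos z\le2\xi^2$. Consequently

$$-\Gamma\gtrsim\frac1{\xi^2\sqrt h}\gtrsim\frac{\sqrt h}{\log m}.$$

Under both $Q_+$ and $Q_-$, the variable $T$ is symmetric. So $\mathbb E_+F-\mathbb E_-F=-\Gamma+O(\sqrt h\,m^{-8})$. The means of $\tau$ under the two hypotheses thus differ by some $\Delta\gtrsim p\sqrt h/\log m$.

Also, $Q_\pm\le3\cdot2^{-h}$ and $F$ is 1-Lipschitz in $T$. Hence $\operatorname{Var}(\tau)\le ph$ under either hypothesis.

**Conclusion.** By the total variation bound, under one of the hypotheses $\hat\tau$ is at least $\Delta/2$ away from the mean of $\tau$ with probability at least $1/4$. Under that hypothesis,

$$\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}\ge\Delta/4-\sqrt{ph}\gtrsim\frac{p\sqrt h}{\log m},$$

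because $p/\log^2m$ is large. Squaring proves the theorem. ∎

### A.4 Proof of Theorem 5.3

For a random variable $Z$ with absolutely continuous density $p$, write $J(Z)=\int (p')^2/p$. Put $J(Z)=\infty$ if there is no such density. We use three standard facts.

- **Stam's inequality [16].** If $Z,Z'$ are independent, then $1/J(Z+Z')\ge1/J(Z)+1/J(Z')$.
- **Shifts.** By Cauchy–Schwarz, $\int\big(\sqrt{p(x+\gamma)}-\sqrt{p(x)}\big)^2dx\le\gamma^2J(Z)/4$.
- **The van Trees inequality [7].** Let $\eta$ have density $\cos^2(\pi\eta/2)$ on $[-1,1]$. Suppose a regular model has Fisher information at most $\mathcal I$ for every $\eta$. Then every estimator of $\eta$ has Bayes squared error at least $1/(\pi^2+\mathcal I)$.

The models below are finite mixtures whose weights are positive polynomials in $\eta$, so they are regular.

First, $\mathrm{Risk}(m,d)\ge m/4$. To see this, give each item its own two buyers with budget 1, one for each allocation, and let $u=c$ be independent fair bits. At least $m$ of these bits go unobserved. We may therefore assume that $d$ exceeds any given absolute constant.

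**Step 1: the instance.** Let $q=16^L$, where $L$ is the largest integer with $7q^4\le d$. Then $L\gtrsim\log d$. Put $M=2q^{3/2}$.

A *block* has two *sides* of $q$ buyers each. Side $k$ is used only by $\mathbf W^k$, so we identify each buyer with her one nonempty account. Every budget is $q^3+2M$.

Each pair of buyers on opposite sides has $q$ *groups* of $q$ items. The two allocations assign these items to the two members of the pair. We call them *contested*, and each buyer has $q^3$ of them.

All contested items of all blocks arrive first. Afterwards each buyer has $2q^3$ *padding* items and then $2M$ *final* items. Her own allocation assigns these to her, and the other leaves them unassigned.

A block has at most $7q^4\le d$ items. We use $\lfloor m/(7q^4)\rfloor\ge m/(14q^4)$ blocks and leave the remaining items unassigned.

**Step 2: the prior.** Pairs used by neither allocation have zero cost and utility. Contested items and padding items have zero utility.

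Let $\rho$ be the density proportional to $\cos^4(2\pi z)$ on $[-1/4,1/4]$. A *cell* is a group together with one of its two buyers. Independently for each cell, draw $\alpha,z_1,\dots,z_q$ independently from $\rho$. The buyer's costs in that group are $1/2+\alpha+z_l\in[0,1]$. Let $T_v$ be the total contested cost of buyer $v$.

Independently of these costs, each side of each block draws its own $\eta$ with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. Given $\eta$, each buyer on that side draws independent sign pairs $(\epsilon_\ell,\epsilon'_\ell)\in\{\pm1\}^2$, for $1\le\ell\le L$, with probabilities $(1+\eta4^{-\ell}\epsilon_\ell\epsilon'_\ell)/4$. Put

$$\gamma_\ell=4^\ell q,\qquad e_\ell=\frac{\epsilon_\ell+\epsilon'_\ell}2,\qquad Y_v=\sum_\ell\gamma_\ell e_\ell,\qquad S_v=T_v+Y_v .$$

Then $Y_v$ is an integer and $|Y_v|<M$.

On the possible values of $Y_v$, define

$$f\Big(\sum_\ell\gamma_\ell e_\ell\Big)=\frac14\sum_\ell\gamma_\ell|e_\ell|.$$

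Suppose $\ell$ is the highest level at which two digit strings differ. Then the arguments differ by at least $\gamma_\ell/3$ and the values differ by at most $\gamma_\ell/3$. So $f$ is well defined and extends to a 1-Lipschitz function on $\mathbb R$. The function $g(y)=(y+f(y))/2$ has unit-step increments in $[0,1]$.

Each padding item of $v$ costs $(q^3+M-S_v)/(2q^3)\in[0,1]$. Her $l$th final item has cost 1 and utility $g(l-M)-g(l-1-M)$. Under deployment, she reaches the final items with budget $M+Y_v$ left. Hence

$$F_v=g(Y_v)-g(-M)\in[0,2M].$$

Since $\mathbb E[Y_v\mid\eta]=0$ and $\mathbb E[|e_\ell|\mid\eta]=(1+\eta4^{-\ell})/2$, the total $\Sigma$ of $F_v$ over one side satisfies

$$\mathbb E[\Sigma\mid\eta]=\text{const}+\frac{q^2L}{16}\,\eta,\qquad\operatorname{Var}(\Sigma\mid\eta)\le qM^2=4q^4. \tag{8}$$

Fix any design. Let $\mathcal H$ consist of all its coins and all its observations of contested items. The parameters $\eta$ and the signs are independent of $\mathcal H$. Everything observed later is a function of $\mathcal H$ and $(S_v)_v$, and we reveal all of these to the estimator.

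**Step 3: one side stays uncertain.** The design chooses a delivery before seeing its cost, and the $z_l$ in a cell are independent and identically distributed. We may therefore give the values $z_1,z_2,\dots$ to the cell's delivered items in order, and the remaining values to its other items. This preserves the joint law of $\mathcal H$ and the totals $T_v$.

The likelihood factorizes over cells, so the cells are independent given $\mathcal H$. In a cell with $\nu$ deliveries, $\alpha$ has its ordinary posterior given the first $\nu$ costs. The other $N=q-\nu$ values $z_l$ are independent of $\alpha$ and of each other, with density $\rho$.

Let $J_\nu$ be the value of $J$ for that posterior of $\alpha$, and let $V=-\log\rho$. Then $V''(z)=16\pi^2/\cos^2(2\pi z)$ belongs to $L^2(\rho)$. The posterior density is $C^2$ with compact support, so integration by parts gives

$$J_\nu=\mathbb E\Big[V''(\alpha)+\sum_{l\le\nu}V''(z_l)\Bigm|\text{first }\nu\text{ costs}\Big]\le(\nu+1)\,\mathbb E[\Xi\mid\text{first }\nu\text{ costs}].$$

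Here $\Xi$ is the largest running average of $V''(\alpha),V''(z_1),\dots,V''(z_q)$. Running averages form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb E\Xi\le2\|V''\|_{L^2(\rho)}$.

Put $\Lambda=20\|V''\|_{L^2(\rho)}$, an absolute constant. By Doob's maximal inequality, with probability at least $0.9$ we have $J_\nu\le\Lambda(\nu+1)$ for all $0\le\nu\le q$. Call a group *good* if this holds in both its cells. Groups are good independently, each with probability at least $0.8$. By Hoeffding's inequality and a union bound, for large $q$ the following event has probability at least $1/2$ in each block:

$$\text{every opposite pair has at least }q/2\text{ good groups.} \tag{9}$$

Using its actual number $\nu$ of deliveries, give each cell the $\mathcal H$-measurable weight

$$\omega=\Big(\frac{N^2}{\nu+1}+N\Big)\mathbf 1\{J_\nu\le\Lambda(\nu+1)\}=\frac{N(q+1)}{\nu+1}\,\mathbf 1\{J_\nu\le\Lambda(\nu+1)\}.$$

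Then $\omega\le2q^2$. Given $\mathcal H$, the cell's total cost is a constant plus $N\alpha$ plus $N$ independent draws from $\rho$. Each such draw has $J=\mathbb EV''\le\Lambda$. By Stam's inequality, the cell's total satisfies $1/J\ge\omega/\Lambda$.

The two cells of a good group satisfy

$$(\omega+1)(\omega'+1)\ge q^2/4. \tag{10}$$

Indeed, $\nu+\nu'\le q$. If $N=0$, then $\nu'=0$ and $\omega'\ge q^2$. The case $N'=0$ is symmetric. Otherwise $N\ge\max(1,\nu')\ge(\nu'+1)/2$ and $N'\ge(\nu+1)/2$, which gives (10).

Let $\Omega_v$ be the sum of $\omega+1$ over the $q^2$ cells of $v$. Let $P_k$ be the sum of $1/\Omega_v$ over side $k$ of the block. Equivalently, $P_k$ is the sum of $(\omega+1)/\Omega_v^2$ over the cells of that side. On the event (9), Cauchy–Schwarz and (10) give

$$\sqrt{P_1P_0}\ge\sum_{\text{groups}}\frac{\sqrt{(\omega+1)(\omega'+1)}}{\Omega_v\Omega_{v'}}\ge\frac{q^2}4P_1P_0,$$

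where $v,v'$ are the two buyers of the group. Thus, with probability at least $1/2$, the block has a side with

$$\sum_v1/\Omega_v\le4/q^2. \tag{11}$$

Whether a side satisfies (11) is determined by $\mathcal H$.

**Step 4: the information from one buyer.** Condition on $\mathcal H$. We claim that the Fisher information $\mathcal I_v$ of $S_v$ about $\eta$ satisfies

$$\mathcal I_v\lesssim q^2/\Omega_v\quad\text{for all }\eta\in[-1,1]. \tag{12}$$

The score of $S_v$ is $\sum_\ell\mathbb E_\eta[s_\ell\mid S_v]$, where

$$s_\ell=\frac{4^{-\ell}\epsilon_\ell\epsilon'_\ell}{1+\eta4^{-\ell}\epsilon_\ell\epsilon'_\ell},\qquad|s_\ell|\le\frac{2q}{\gamma_\ell}.$$

By summing a geometric series, the levels with $\gamma_\ell^2>\Omega_v$ contribute $O(q/\sqrt{\Omega_v})$ to the $L^2$ norm of the score.

Now take a level with $\gamma_\ell^2\le\Omega_v$. Then $\Omega_v\ge16q^2$. The weights $\omega$ of the cells of $v$ therefore sum to at least $15\Omega_v/16$, and each is at most $\Omega_v/8$. We can divide the cells into two sets, each of weight at least $\Omega_v/4$. By Stam's inequality, $T_v=Z_1+Z_2$, where $Z_1,Z_2$ are independent and $J(Z_1),J(Z_2)\le4\Lambda/\Omega_v$.

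For $i=1,2$, let $p_i^\pm$ be the density of $Z_i\pm\gamma_\ell/2$, and put

$$\bar p_i=\frac{p_i^++p_i^-}2,\qquad\zeta_i=\frac{p_i^+-p_i^-}{p_i^++p_i^-}.$$

The shift bound gives

$$\int\zeta_i^2\,\bar p_i\le\int\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2\le\frac{\Lambda\gamma_\ell^2}{\Omega_v}.$$

The variable $S_v$ is determined by the signs at the other levels together with

$$X_1=Z_1+\gamma_\ell\epsilon_\ell/2,\qquad X_2=Z_2+\gamma_\ell\epsilon'_\ell/2.$$

The pair $(X_1,X_2)$ has density $\bar p_1\bar p_2(1+\eta4^{-\ell}\zeta_1\zeta_2)$. The conditional expectation of $s_\ell$ given this pair and the other signs is $4^{-\ell}\zeta_1\zeta_2/(1+\eta4^{-\ell}\zeta_1\zeta_2)$. Conditioning on more information can only increase the $L^2$ norm, so

$$\big\|\mathbb E_\eta[s_\ell\mid S_v]\big\|_2^2\le2\cdot16^{-\ell}\int\zeta_1^2\bar p_1\int\zeta_2^2\bar p_2\le2\Big(\frac{\Lambda q\gamma_\ell}{\Omega_v}\Big)^2 .$$

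The sum of these norms over the levels with $\gamma_\ell^2\le\Omega_v$ is again $O(q/\sqrt{\Omega_v})$. This proves (12).

**Step 5: conclusion.** Condition on $\mathcal H$, and take a side that satisfies (11). Its variables $S_v$ are independent given $\eta$. By (12), their total Fisher information is $O(1)$. The van Trees inequality shows that every estimator of that side's $\eta$ has root mean squared error at least an absolute constant $\varepsilon_0>0$.

Suppose an estimator of that side's total $\Sigma$ has root mean squared error $\varepsilon$. By (8), an affine function of it estimates $\eta$ with root mean squared error at most $16(\varepsilon+2q^2)/(q^2L)$. Hence, for large $L$,

$$\varepsilon\ge q^2\big(\varepsilon_0L/16-2\big)\gtrsim q^2L .$$

Given $\mathcal H$, the variables of different sides are independent. The posterior variance of $\tau$ is therefore the sum of the posterior variances of the side totals. Each block has a side satisfying (11) with probability at least $1/2$, so the Bayes risk is

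$$\gtrsim\frac m{q^4}\cdot q^4L^2\gtrsim m\log^2d .$$

The prior is supported on outcomes satisfying (1), and the design was arbitrary. This proves the theorem. ∎
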